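# The Bayes Efficiency of AIC when the Information Matrix is Toeplitz

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose the coefficients of an orthogonal regression have independent Gaussian priors with variances $\rho^{2k}$. Then the sieve estimator chosen by AIC is asymptotically as good as the Bayes estimator, although it does not use $\rho$. We ask how much this equivalence owes to orthogonality. We study the Gaussian experiment attached to an infinite distributed lag regression, with known noise variance, prediction loss, and an arbitrary positive definite Toeplitz information matrix. We show the following.

1. The Bayes risk of lag selection by AIC is asymptotically at most $\log(\rho^{-1}+1+\rho)/\log\rho^{-1}$ times the optimal risk. No smaller constant works for all spectra of the regressor.
2. The equivalence is characterized by a condition on the spectrum which does not involve $\rho$. For spectra that are not purely singular, it says that the absolute partial autocorrelations tend to zero in Cesàro mean.
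3. If a spectrum that is not purely singular violates this condition, then no fixed nested sieve, in any basis, is optimal for two different values of $\rho$.
4. For every spectrum there is a sieve, changing with the sample size, on which AIC is optimal for all $\rho$ at once.

## 1. Introduction

He and Ploberger (n.d.) develop a theory of optimal estimation for an infinite parameter vector with independent Gaussian prior components. Their optimal estimator shrinks a maximum likelihood estimator by a matrix that depends on the prior. In their Section 3 they report a result of He and Ploberger (2016): in a regression with exponentially decaying prior variances, the sieve estimator chosen by AIC is asymptotically equivalent to the optimal one. So one can match the Bayes estimator without knowing the rate of decay. They indicate the argument for a nearly diagonal, well conditioned information matrix, and note that a general theory is missing.

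We ask two questions. How far can AIC fall behind the Bayes estimator when the regressors are strongly dependent? Can another sieve close the gap without using the prior?

Most work on the efficiency of AIC compares it with the best model on the same list (Shibata (1981); for recent results, Jirak and Köstenberger (2024)). Peng and Yang (2022) and Xu and Zhang (2022) compare selection with the best weighted average of nested fits. Under their assumptions the risk ratio is at most two, and it tends to one for exponentially decaying coefficients. With dependent regressors the Bayes estimator need not be such an average, and neither conclusion carries over. Exponentially decaying priors are also common in system identification (Chen, Ohlsson and Ljung (2012)).

The closest mathematical work concerns widths of classes of analytic functions (Widom (1972), Fisher and Micchelli (1980), Prokhorov, Saff and Yattselev (2008)). It is known that on a given set polynomials can need a constant factor more dimensions than the best subspace; see Hale and Trefethen (2008) for a factor $\pi/2$. To our knowledge, the exact worst case over all measures on the circle, the characterization of equivalence, and the results on several priors are new.

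Our model is motivated by the regression
$$y_t=\sum_{k\ge0}\theta_kx_{t-k}+u_t, \tag{1}$$
where the $u_t$ are independent standard normal and $x_t$ is an exogenous stationary process. Three examples show the range of behavior.

- The regressor cannot be predicted perfectly from its past, as for ARMA and stationary fractional processes. Here AIC is efficient, however badly conditioned the information matrix is.
- The spectral density is positive on some bands and zero on others, as after an ideal filter. Here AIC loses a constant factor.
- The regressor mimics, at successive sample sizes, ARMA processes with many autoregressive roots near one. These regressors approach the worst case.

## 2. Main Theorems

Let $\mathbb T$ be the unit circle and $\sigma$ its uniform probability measure. The spectral measure $\mu$ is a probability measure on $\mathbb T$, symmetric under conjugation, with infinite support. Equivalently, $A=(\int z^{j-k}d\mu)_{j,k\ge0}$ is a real Toeplitz matrix with unit diagonal and positive definite finite sections. We identify $\theta$ with $\theta(z)=\sum\theta_kz^k$, so that
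$$\theta'A\theta=\|\theta\|^2:=\int|\theta|^2d\mu .$$

Let $\mathcal L$ be the closure of the real polynomials in this norm. We work in the Gaussian experiment with information matrix $nA$. That is, we observe
$$Z(\psi)=\sqrt n\,\langle\theta,\psi\rangle+\xi(\psi),\qquad\psi\in\mathcal L,$$
where $\xi$ is standard white noise. We return to (1) in Section 3.

Under the prior, the $\theta_k$ are independent $N(0,\rho^{2k})$ with $0<\rho<1$. We put $R=1/\rho$ and $\delta=\log R$. The loss is $Q=n\|\hat\theta-\theta\|^2$, and *risk* means its expectation over both prior and noise.

A *sieve* is a sequence $V_m=\operatorname{span}(\psi_0,\dots,\psi_{m-1})$ with orthonormal $\psi_j\in\mathcal L$. The estimator of length $m$ is $n^{-1/2}\sum_{j<m}Z(\psi_j)\psi_j$. AIC chooses the smallest $m\ge0$ that maximizes $\sum_{j<m}(Z(\psi_j)^2-2)$. In the *lag sieve*, $V_m$ consists of the polynomials of degree less than $m$.

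Let $\mathcal A_n$ be the risk of AIC on the lag sieve, and $\mathcal B_n$ the risk of the posterior mean. We will see that $\mathcal B_n\to\infty$. An estimator is *efficient* if its risk is $(1+o(1))\mathcal B_n$. Equivalently, its expected squared distance from the posterior mean is negligible compared with the mean squared error of the latter.

**Theorem 1.** *Let*
$$\Gamma=\Gamma(\rho)=\frac{\log(\rho^{-1}+1+\rho)}{\log\rho^{-1}} .$$
*There is a constant $C$, depending only on $\rho$, such that for all $\mu$ and $n$,*
$$\mathcal A_n\le\Gamma\,\mathcal B_n+C .$$
*For each $\Gamma'<\Gamma$ there is an absolutely continuous $\mu$ with $\limsup\mathcal A_n/\mathcal B_n>\Gamma'$. For every $\mu$, any other rule for choosing the lag length has risk at least $(1-o(1))\mathcal A_n$.*

For example, $\Gamma(0.5)\approx1.81$ and $\Gamma(0.9)\approx10.5$.

To say when nothing is lost, let $a_m(z)$ be the error filter of the best linear predictor of the regressor from $m$ lags. It minimizes $\|a\|$ subject to $\deg a\le m$ and $a(0)=1$. Let $\phi_j$ be the partial autocorrelations, and put
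$$d_m=\|a_m\|^2=\prod_{j\le m}(1-\phi_j^2),\qquad v_m=-\log|a_m|,\qquad \kappa_m=\frac1m\max_{|z|=1/2}v_m(z).$$

**Theorem 2.** *For any $\mu$ and $\rho$, AIC on the lag sieve is efficient if and only if*
$$\kappa_m\left(d_{m+\lfloor\eta m\rfloor}/d_m\right)^{1/m}\to0\quad\text{for every }\eta>0. \tag{2}$$
*If $\inf d_m>0$, then $\mathcal A_n-\mathcal B_n=O(1)$.*

**Theorem 3.** *Assume that $\mu$ has a nonzero absolutely continuous part. Then the following statements are equivalent.*

1. *AIC on the lag sieve is efficient for some $\rho$.*
2. *AIC on the lag sieve is efficient for every $\rho$.*
3. *$m^{-1}\sum_{j\le m}|\phi_j|\to0$.*
4. *There are a sieve, not depending on $n$, and two different values of $\rho$, for each of which some data-dependent choice of length is efficient.*

Statement 3 defines the Cesàro–Nevai class of Golinskii and Khrushchev (2002). The assumption on $\mu$ cannot be omitted: if $|\phi_j|\to1$, then (2) holds and statement 3 fails.

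For band spectra, both risks are given by classical approximation rates. For $|w|\le1$ put
$$B_w(z)=\frac{\rho(z-w)}{1-\rho^2\bar wz},\qquad G(z,w)=-\log|B_w(z)| .$$
These are the Blaschke factor and the Green function of the disc $|z|<R$.

**Corollary.** *Suppose the support $E\ne\mathbb T$ of $\mu$ is a finite union of nondegenerate closed arcs, and the absolutely continuous part of $\mu$ has positive density almost everywhere on $E$. Let $\alpha$ be the minimum of $\iint G\,d\nu\,d\nu$ over probability measures $\nu$ on $E$. Let $\gamma=\min_{|z|=R}g_E(z)$, where $g_E$ is the Green function of $\mathbb C\setminus E$ with pole at infinity. Then*
$$\mathcal A_n\sim\frac{\log n}{2\gamma},\qquad\mathcal B_n\sim\frac{\log n}{2\alpha},\qquad\frac\alpha\gamma>1 .$$
*For the frequency band $|\omega|\le\omega_0$, put $s=\sin(\omega_0/2)$. Then $\alpha/\gamma\to2\pi s/(\omega_0(1+s))$ as $\rho\to1$.*

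### Reduction to two counting functions

Let $K=\sum_k\rho^{2k}z^k\otimes z^k$ be the prior covariance operator, with positive eigenvalues $\lambda_0\ge\lambda_1\ge\cdots$. Since $A$ is real, passing to complex scalars changes neither these eigenvalues nor the distances below. On $L^2(\mu)$, the operator $K$ has kernel $(1-\rho^2z\bar w)^{-1}$. For the lag sieve, put
$$b_m=\mathbb E\operatorname{dist}^2(\theta,V_m)=\sum_k\rho^{2k}\operatorname{dist}^2(z^k,V_m)\ge\lambda_m .$$

Multiplication by $z$ is a unitary operator $U$. We have $K=1\otimes1+\rho^2UKU^*$ and $UV_m\subset V_{m+1}$. The first relation, with rank-one interlacing, and the second give respectively
$$\lambda_{m+1}\le\rho^2\lambda_m,\qquad b_{m+1}\le\rho^2b_m . \tag{3}$$
For real $n>0$ define
$$N(n)=\#\{m:n\lambda_m>1\},\qquad M(n)=\#\{m:nb_m>1\}.$$
Both tend to infinity, and $N(n)\le M(n)\le(\log n)/(2\delta)+O(1)$ for $n\ge1$. Multiplying $n$ by $s\ge1$ increases either count by at most $1+(\log s)/(2\delta)$. In particular, rounding $n$ or normalizing $\mu$ is harmless.

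The next two lemmas are proved in the appendix. For any sieve, let $Q(m)$ be the loss at length $m$, and let $\beta_m=n\,\mathbb E\operatorname{dist}^2(\theta,V_m)$.

**Lemma 1.** *(a) Suppose $N'\le M'$ and $1+\beta_m\ge c_0\rho^{-2(N'-m)}$ for $m<N'$. Then the risk of AIC differs from $M'$ by at most $C(\rho,c_0)(1+M'-N'+\beta_{M'})$.*

*(b) If $m'\to\infty$ and $\beta_{m'}/m'\to\infty$ along a sequence of sample sizes, then $\mathbb E\inf_mQ(m)\ge(1-o(1))m'$.*

The posterior mean has risk $\sum_jn\lambda_j/(1+n\lambda_j)$. Hence (3), and Lemma 1(a) with $N'=M'=M(n)$, give
$$\mathcal B_n=N(n)+O(1),\qquad\mathcal A_n=M(n)+O(1), \tag{4}$$
with constants depending only on $\rho$. Lemma 1(b), with $m'=M(n)-\lceil\sqrt{M(n)}\rceil$, proves the last assertion of Theorem 1.

By a *Blaschke product of degree $m$* we mean a product of $m$ factors $B_w$ with $|w|\le1$. For $\zeta\in\mathbb T$ let
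$$\Lambda_m(\zeta)=\min\{\|q\|^2:\ q\text{ a complex polynomial},\ \deg q\le m,\ q(R\zeta)=1\}.$$

**Lemma 2.** *With constants depending only on $\rho$,*
$$b_m\asymp\int\Lambda_m\,d\sigma\asymp\rho^{2m}d_m\int e^{2v_m(\rho\zeta)}d\sigma(\zeta), \tag{5}$$
$$(1-\rho^2)\lambda_m\le\min\{\|B\|^2:B\text{ a Blaschke product of degree }m\}\le\lambda_m, \tag{6}$$
$$2\max_{|z|=\rho^{3/2}}v_m-2\max_{|z|=\rho^2}v_m-C\ \le\ \log\frac{b_m}{\lambda_m}\ \le\ 4\max_{|z|=\rho}|v_m|+C. \tag{7}$$

**Proof of Theorem 2.** The monic orthogonal polynomial of $\mu$ is $\Phi_m(z)=z^ma_m(1/z)$. Its zeros lie in the open unit disc, so $|\Phi_m|\le|a_m|$ there. Moreover $a_{m+1}=a_m-\phi_{m+1}z\Phi_m$ (Simon (2005), Sections 1.5 and 1.7). Thus $v_m$ is harmonic in the disc, $v_m(0)=0$, and
$$|v_{m+1}(z)-v_m(z)|\le|\phi_{m+1}|\,\frac{|z|}{1-|z|}. \tag{8}$$

So the functions $v_m/m$ form a normal family. By the maximum principle, a limit point is either zero or has strictly increasing maxima over the circles $|z|=r$. Consequently, along any subsequence, (7) gives:

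- If $\kappa_m\to0$, then $v_m/m\to0$ locally uniformly and $\log(b_m/\lambda_m)=o(m)$.
- If $\kappa_m\ge c>0$, then $\log(b_m/\lambda_m)\ge c'm$ for large $m$, where $c'=c'(c,\rho)>0$.

In all cases $\log(b_m/\lambda_m)=O(m)$. Also, by (5) and (8),
$$\log(b_{m+k}/b_m)=\log(d_{m+k}/d_m)+O(k+1). \tag{9}$$

By (4), efficiency means $M(n)/N(n)\to1$. Since $N(1/\lambda_m)=m$, this is equivalent to
$$\text{for every }\eta>0,\qquad b_{m+\lfloor\eta m\rfloor}\le\lambda_m\ \text{ for all large }m. \tag{10}$$

Assume (2), and put $k=\lfloor\eta m\rfloor$. Every subsequence has a further subsequence on which one of the two factors in (2) tends to zero. If it is the first, then $b_{m+k}\le\rho^{2k}e^{o(m)}\lambda_m$. If it is the second, then (9) gives $m^{-1}\log(b_{m+k}/\lambda_m)\to-\infty$. This proves (10).

Conversely, if (2) fails, then $\kappa_m\ge c$ and $d_{m+k}\ge c^md_m$ along a subsequence, for some $c,\eta>0$. By (8) we may decrease $\eta$ so that $\kappa_j\ge c/2$ for $m\le j\le m+k$. For these $j$ we have $\log(b_j/\lambda_j)\ge c'm$, while (9) gives $\log(b_m/b_{m+k})\le C'm$.

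Take an integer $r>C'/c'$ and put $k'=\lfloor k/r\rfloor$. For one of $j=m,m+k',\dots,m+(r-1)k'$ we have $\log(b_j/b_{j+k'})<c'm$, and hence $b_{j+k'}>\lambda_j$. Since $k'/j$ is bounded away from zero, (10) fails.

Finally, suppose $\inf d_m>0$. By (3) and (5), $\int e^{2v_m(\rho\zeta)}d\sigma$ is bounded in $m$, and this holds for every $\rho<1$. By subharmonicity, the $v_m$ are locally uniformly bounded above. As $v_m(0)=0$, Harnack's inequality bounds them below. So (7) gives $b_m\le C\lambda_m$, and (3) gives $M(n)-N(n)=O(1)$. ∎

The proofs of Theorems 1 and 3 and of the Corollary are in the appendix.

## 3. Order Estimation

For one known $\rho$ there is always a good sieve. Take the eigenvectors of $K$ and apply Lemma 1(a) with $N'=M'=N(n)$. Theorem 3 shows that a fixed sieve generally cannot serve a second prior as well. This obstruction disappears if the sieve may change with $n$, because at a given sample size different priors call for different lengths.

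**Theorem 4.** *For every $\mu$ there is a sequence of sieves, depending only on $\mu$ and $n$, on which AIC is efficient for every $\rho\in(0,1)$.*

**Proof.** Write $K_\rho$ and $N_\rho(n)$ to show the dependence on $\rho$. Both are nondecreasing in $\rho$. For large $n$, let $J\ge2$ be the largest integer with $N_{1/J}(n)\ge J^3$. Then $J\to\infty$, and $J^2=o(N_\rho(n))$ for each fixed $\rho$.

Put $\rho_i=i/J$ and $N_i=N_{\rho_i}(n)$ for $1\le i<J$. Start with $W_J=\mathcal L$. Going downwards, let $W_i\subset W_{i+1}$ be spanned by $N_i$ leading eigenvectors of the compression of $K_{\rho_i}$ to $W_{i+1}$. Take any sieve with $V_{N_i}=W_i$ for all $i<J$.

Let $P_i$ be the projection on $W_i$. Compression does not increase eigenvalues, so by (3),
$$n\operatorname{tr}\big((P_{i+1}-P_i)K_{\rho_i}\big)\le\frac1{1-\rho_i^2}\le J .$$
Fix $\rho$, and let $i$ be the least index with $\rho_i\ge\rho$. Since $K_\rho\le K_{\rho_l}$ for $l\ge i$, summation gives $\beta_{N_i}\le J^2$.

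Put $N=N_\rho(n)$. By (6), some Blaschke product of degree $N$ has squared norm at most $1/n$. Keep its zeros and replace $\rho$ by $\rho_i$. On $\mathbb T$, each factor changes in modulus by a factor $1+o(1)$, uniformly. By (6) again, $\lambda_N(\rho_i)\le e^{o(N)}/n$, so (3) gives $N_i=N+o(N)$.

Every sieve satisfies $\beta_m\ge n\lambda_m$. Hence Lemma 1(a) applies with $N'=N$ and $M'=N_i$, and the risk is $N+o(N)$. ∎

We now transfer the results on the lag sieve to a regression $y=X\theta+u$ with standard normal errors independent of $X$ and $\theta$. We condition on $X$, put $A_n=X'X$, and use the loss $(\hat\theta-\theta)'A_n(\hat\theta-\theta)$. Let $\ell=\lceil(\log n)/\delta\rceil$. AIC may search any range $0\le m\le\bar m$ with $\bar m\ge\ell$ over which the columns of $X$ are linearly independent.

**Proposition.** *Let $n$ be large. Suppose that the leading $\ell\times\ell$ blocks satisfy $\frac12nA\le A_n\le2nA$, and that $\sum_{k\ge\ell}\rho^{2k}(A_n)_{kk}\le1$. Then the conditional risks of AIC and of the posterior mean are $\mathcal A_n+O(1)$ and $\mathcal B_n+O(1)$.*

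*These conditions hold with probability tending to one in each of the following cases.*

- *The rows of $X$ are independent centered stationary Gaussian sequences with spectral measure $\mu$, which is arbitrary.*
- *The model is (1), $x_t$ is centered Gaussian with bounded spectral density $f$, and $\mu$ satisfies either statement 3 of Theorem 3 or the assumptions of the Corollary.*

**Proof.** For large $n$ we have $n\sum_{k\ge\ell}\rho^{2k}\le1$. So for $m\le\ell$, the conditional squared bias lies between $\frac12nb_m-1$ and $2nb_m+1$. The proof of Lemma 1(a) uses only that the signal is centered Gaussian and that $M'$ is an admissible length. It therefore applies with $N'=M'=M(n)$.

The Bayes risk is $\operatorname{tr}T(I+T)^{-1}$, where $T$ is the covariance of $X\theta$. This functional is increasing in the eigenvalues of $T$, and adding $S\ge0$ to $T$ raises it by at most $\operatorname{tr}S$. Truncating at lag $\ell$ places it between $\mathcal B_{n/2}-1$ and $\mathcal B_{2n}+1$.

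In both Gaussian cases, the tail condition follows from Markov's inequality. For the block condition, express $A_n/n$ in the basis $e_j=\Phi_j/\sqrt{d_j}$, $j<\ell$, in which its expectation is the identity. In the first case each entry has variance at most $2/n$. In the second, the Gaussian fourth moment formula and Parseval's identity bound the variance by
$$\frac2n\max_{j<\ell}\int|e_j|^4f^2d\sigma\le\frac2n\,\sup f\,\max_{j<\ell}\sup_{\operatorname{supp}\mu}|e_j|^2 .$$

This is $n^{-1+o(1)}$. Under statement 3, use $|e_j|\le d_j^{-1/2}\prod_{i\le j}(1+|\phi_i|)$ on $\mathbb T$, together with $\log d_j=o(j)$, which is shown in the proof of Theorem 3. For bands, use (14) below. Summing over the $\ell^2$ entries completes the proof. ∎

## 4. Concluding Remarks

In the Toeplitz setting, the equivalence between AIC and the Bayes estimator needs no bound on the condition number. It can fail only for regressors that are perfectly predictable from their infinite past. When it fails, the asymptotic risk ratio is at most $\Gamma(\rho)$, and the loss can be avoided without knowing $\rho$.

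Two questions are not settled here. The examples for Theorem 1 approach the bound along subsequences, and we do not know the largest possible value of $\liminf\mathcal A_n/\mathcal B_n$. We also do not know whether statements 2 and 4 of Theorem 3 remain equivalent for purely singular spectra.

## 5. References

Belhadji, A., R. Bardenet and P. Chainais (2020): Kernel interpolation with continuous volume sampling, Proceedings of Machine Learning Research 119.

Chen, T., H. Ohlsson and L. Ljung (2012): On the estimation of transfer functions, regularizations and Gaussian processes – revisited, Automatica 48, 1525–1535.

Fisher, S.D. and C.A. Micchelli (1980): The n-width of sets of analytic functions, Duke Mathematical Journal 47, 789–801.

Golinskii, L. and S. Khrushchev (2002): Cesàro asymptotics for orthogonal polynomials on the unit circle and classes of measures, Journal of Approximation Theory 115, 187–237.

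Hale, N. and L.N. Trefethen (2008): New quadrature formulas from conformal maps, SIAM Journal on Numerical Analysis 46, 930–948.

He, J. and W. Ploberger (2016): Prior free Bayesian forecasting through frequentist's procedures, manuscript (cited as described in the next item).

He, J. and W. Ploberger (n.d.): Optimal estimation when the parameter space is of infinite dimension, manuscript, Washington University in St. Louis.

Jirak, M. and G. Köstenberger (2024): Sharp oracle inequalities and universality of the AIC and FPE, arXiv:2406.13513.

Macchi, O. (1975): The coincidence approach to stochastic point processes, Advances in Applied Probability 7, 83–122.

Peng, J. and Y. Yang (2022): On improvability of model selection by model averaging, Journal of Econometrics 229, 246–262.

Prokhorov, V.A., E.B. Saff and M. Yattselev (2008): Ratios of norms for polynomials and connected n-width problems, arXiv:0804.3748.

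Saff, E.B. and V. Totik (1997): *Logarithmic Potentials with External Fields*, Springer.

Shibata, R. (1981): An optimal selection of regression variables, Biometrika 68, 45–54.

Simon, B. (2005): *Orthogonal Polynomials on the Unit Circle, Part 1*, American Mathematical Society.

Simon, B. (2007): Equilibrium measures and capacities in spectral theory, arXiv:0711.2700.

Stahl, H. and V. Totik (1992): *General Orthogonal Polynomials*, Cambridge University Press.

Widom, H. (1972): Rational approximation and n-dimensional diameter, Journal of Approximation Theory 5, 343–361.

Xu, W. and X. Zhang (2022): From model selection to model averaging: a comparison for nested linear models, arXiv:2202.11978.

## 6. Appendix: Proofs

### Proof of Lemma 1

A centered Gaussian vector $Y\ne0$ in a Hilbert space satisfies $\mathbb Ee^{-s\|Y\|^2}\le(1+2s\,\mathbb E\|Y\|^2)^{-1/2}$, as one sees by diagonalizing its covariance. Markov's inequality gives
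$$\mathbb P\big(\|Y\|^2\le\varepsilon\,\mathbb E\|Y\|^2\big)\le\sqrt{e\varepsilon}. \tag{11}$$
Write $Z(\psi_j)=Z_j=\tau_j+\xi_j$ and $T_m=n\operatorname{dist}^2(\theta,V_m)$. Then $Q(m)=\sum_{j<m}\xi_j^2+T_m$.

(a) Put $\Delta=1+M'-N'+\beta_{M'}$. Let $\hat m$ be the AIC length, which is almost surely finite. Let $I=\{j:\min(\hat m,M')\le j<\max(\hat m,M')\}$ and $D=|I|$.

Let $\Xi$ be the supremum of $\sum(\xi_j^2-3/2)$ over all index intervals of this form, including the empty one. It is the larger of the maxima of two random walks with negative drift and exponential moments, so $\mathbb E\Xi\le C$. Moreover $\sum_I\xi_j^2\le\frac32D+\Xi$.

If $\hat m>M'$, then
$$2D\le\sum_IZ_j^2\le\tfrac54\sum_I\xi_j^2+5T_{M'},$$
so $D\le10\,\Xi+40\,T_{M'}$.

If $\hat m=N'-k$ with $k\ge1$, then $\sum_{N'-k\le j<M'}Z_j^2\le2(k+\Delta)$. The unconditional mean of this sum is at least $\beta_{N'-k}-\beta_{M'}\ge c_0\rho^{-2k}-\Delta$. By (11), the event has probability at most $C\sqrt k\,\rho^k$ once $k\ge C\Delta$. Together, these bounds give $\mathbb ED\le C\Delta$.

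Now $|Q(\hat m)-Q(M')|\le\sum_I(\xi_j^2+\tau_j^2)$. If $\hat m>M'$, then $\sum_I\tau_j^2\le T_{M'}$. If $\hat m<M'$, then $\sum_IZ_j^2\le2D$, so $\sum_I\tau_j^2\le4D+2\sum_I\xi_j^2$. Thus $\mathbb E|Q(\hat m)-Q(M')|\le C\Delta$. Finally, $\mathbb EQ(M')=M'+\beta_{M'}$.

(b) We have $\inf_mQ(m)\ge\min(\sum_{j<m'}\xi_j^2,\,T_{m'})$. Apply the law of large numbers to the first term and (11) to the second. ∎

### Proof of Lemma 2

By Parseval's identity,
$$b_m=\int\operatorname{dist}^2\big((1-\rho\bar\zeta z)^{-1},V_m\big)\,d\sigma(\zeta).$$
The differences between $(1-\rho\bar\zeta z)^{-1}$ and polynomials of degree less than $m$ are exactly the functions $q/(1-\rho\bar\zeta z)$ with $\deg q\le m$ and $q(R\zeta)=1$. On $\mathbb T$ the denominator has modulus between $1-\rho$ and $1+\rho$. This proves the first comparison in (5).

Next, $1/\Lambda_m(\zeta)=\sum_{j\le m}|\Phi_j(R\zeta)|^2/d_j$. The Christoffel–Darboux formula (Simon (2005), Theorem 2.2.7) states that
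$$\sum_{j\le m}\frac{|\Phi_j(z)|^2}{d_j}=\frac{|z|^2|\Phi_m(z)|^2-|a_m(z)|^2}{d_m(|z|^2-1)} .$$
At $z=R\zeta$, the sum therefore lies between its last term and $(1-\rho^2)^{-1}$ times that term. Since $|\Phi_m(R\zeta)|=R^m|a_m(\rho\zeta)|$, we obtain
$$\Lambda_m(\zeta)\asymp\rho^{2m}d_m\,e^{2v_m(\rho\zeta)}, \tag{12}$$
which completes (5).

Let $H$ be the Hardy space of the disc $|z|<R$, with $\|h\|_H^2=\int|h(R\zeta)|^2d\sigma$. The singular values of its embedding in $L^2(\mu)$ are the $\sqrt{\lambda_m}$. If $B$ has degree $m$, then $BH$ has codimension $m$ and $\|Bh\|_H=\|h\|_H$. Also $|h|^2\le\|h\|_H^2/(1-\rho^2)$ on $\mathbb T$. The min-max principle gives the left inequality in (6).

For the right inequality we use the theorem of Fisher and Micchelli (1980). For a measure with compact support in a disc, the Kolmogorov $m$-width in $L^2$ of the unit ball of $H^\infty$ of that disc equals the infimum of the $L^2$ norms of its Blaschke products of degree at most $m$.

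This width is at most $\sqrt{\lambda_m}$, the width of the larger unit ball of $H$. Adding zeros only decreases $\|B\|$. So does moving a zero with $1<|w|<R$ radially to $\mathbb T$. Indeed, that map is the nearest-point projection on the closed unit disc in the hyperbolic metric of $|z|<R$, and $|B_w(z)|$ increases with the hyperbolic distance from $w$ to $z$. The minimum exists by compactness. This proves (6).

For $\deg q\le m$ we have $\|q\|_H^2\le\|q\|^2\int\Lambda_m^{-1}d\sigma$. By the min-max principle, $\lambda_m\ge(\int\Lambda_m^{-1}d\sigma)^{-1}$. With (5) and (12), this gives the upper bound in (7).

For the lower bound, apply (6) to $B(z)=\rho^m\Phi_m(z)/a_m(\rho^2z)$ to get
$$\lambda_m\le C\rho^{2m}d_m\max_{|z|=\rho^2}e^{2v_m}.$$
The Hardy space point bound for $1/a_m(\rho z)$ gives $\int e^{2v_m(\rho\zeta)}d\sigma\ge(1-\rho)\max_{|z|=\rho^{3/2}}e^{2v_m}$. Now use (5). ∎

### Proof of Theorem 1: the upper bound

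We show that there are $C$ and $M_0$, depending only on $\rho$, such that
$$b_M\le C\lambda_N\,\rho^{2(M-\Gamma N)}\qquad\text{whenever }M\ge\max(\Gamma N,M_0). \tag{13}$$
Taking $N=N(n)$ gives $M(n)\le\Gamma N(n)+O(1)$, and (4) then gives the bound in the theorem.

By (6), choose $B=\prod_{j\le N}B_{w_j}$ with $\|B\|^2\le\lambda_N$. We first construct a polynomial close to $z^M$ that vanishes at all the points $\rho^2w_j$. Let
$$\Theta(z)=\prod_{j\le N}\frac{z-\rho^2w_j}{1-\rho^2\bar w_jz}=\sum_{k\ge0}\Theta_kz^k .$$

Since $e^\rho<1+\rho+\rho^2$ and $\delta<\sinh\delta$,
$$\Gamma>1+\frac\rho\delta>1+\frac\rho{\sinh\delta}=\frac{1+\rho^2}{1-\rho^2}.$$
The last number is the logarithmic derivative of $(r-\rho^2)/(1-\rho^2r)$ at $r=1$. Hence we can fix $r\in(1,\rho^{-2})$ and $\Gamma_0<\Gamma$ with $(r-\rho^2)/(1-\rho^2r)\le r^{\Gamma_0}$. The left side bounds the modulus of each factor of $\Theta$ on $|z|=r$. Cauchy's estimate gives $|\Theta_k|\le r^{\Gamma_0N-k}$. So for $M\ge\Gamma N$,
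$$\varepsilon:=\sum_{k>M}|\Theta_k|\le Ce^{-cM}.$$

In the Hardy space $H^2$ of the unit disc, let $\mathcal P$ be the projection on the orthogonal complement of $\Theta H^2$. For $h\in H^2$, the function $\sum_{k\le M}\bar\Theta_kz^{M-k}h$ belongs to $H^2$. Therefore
$$\|\mathcal P(z^Mh)\|_{H^2}=\operatorname{dist}_{L^2(\sigma)}(\bar\Theta z^Mh,H^2)\le\varepsilon\|h\|_{H^2}.$$

Put $h_0=1$, and write successively $\mathcal P(z^Mh_i)=p_i+z^Mh_{i+1}$ with $\deg p_i<M$. Both $p_i$ and $h_{i+1}$ have norm at most $\varepsilon^{i+1}$. Let $p=\sum_ip_i$. By telescoping, $S=z^M-p$ belongs to $\Theta H^2$. For $M\ge M_0$,
$$\max_{\mathbb T}|p|\le\sqrt M\,\frac{\varepsilon}{1-\varepsilon}\le\frac12 .$$
The maximum principle for $p/z^M$ then gives $\frac12|z|^M\le|S(z)|\le\frac32|z|^M$ for $|z|\ge1$.

Since $S\in\Theta H^2$, the function
$$q(z)=S(z)\prod_{j\le N}\frac{z-w_j}{z-\rho^2w_j}$$
is a polynomial of degree $M$. On $\mathbb T$ the product has modulus $R^N|B|$, so $\|q\|\le\frac32R^N\sqrt{\lambda_N}$. On $|z|=R$,
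$$\frac{|z-\rho^2w_j|}{|z-w_j|}\le1+\frac{1-\rho^2}{R-1}=1+\rho+\rho^2=R^{\Gamma-1},$$
so $|q|\ge\frac12R^{M-(\Gamma-1)N}$ there. Thus $\Lambda_M(\zeta)\le9\lambda_N\rho^{2(M-\Gamma N)}$ for every $\zeta$, and (5) gives (13). ∎

### Proof of Theorem 1: sharpness

The quantities $b_m$ and $\lambda_m$ are increasing and homogeneous in the measure, so we may work with finite measures and normalize at the end. Fix $0<\Gamma'<\Gamma$ and $\eta>0$. For $0<w<1$ put
$$D(z)=\frac{1-\rho^2wz}{\rho(1-wz)} .$$
On $\mathbb T$ we have $|D|=1/|B_w|>1$. As $w\to1$, $D(\rho)\to R^\Gamma$. Fix $w$ so that $|D(\rho\zeta)|\ge R^{\Gamma'}$ for all $\zeta$ in some arc, and put $C_1=\log\max_{\mathbb T}|D|^2$.

Let $m=\lfloor\Gamma'N\rfloor$ and $\deg q\le m$. Apply the Hardy space point bound at $\rho\zeta$ to $z^m\overline{q(1/\bar z)}\,D(z)^N$. For $\zeta$ in the arc, it gives
$$\int|q|^2|D|^{2N}d\sigma\ge(1-\rho^2)\rho^{2m}|D(\rho\zeta)|^{2N}|q(R\zeta)|^2\ge(1-\rho^2)|q(R\zeta)|^2 .$$

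The ARMA spectrum $|D|^{2N}$ thus needs about $\Gamma'N$ lags to reach the accuracy that the product $B_w^N$ reaches with degree $N$. It remains to combine such spectra into one measure.

Let $\sigma_{L,h}$ be the uniform probability measure on the arcs of length $h\le1/L$ centered at the $L$-th roots of unity. As $L\to\infty$ it converges weakly to $\sigma$, uniformly in $h$. So for $L=L(N)$ large, replacing $\sigma$ by $\sigma_{L,h}$ reduces the above quadratic form in $q$ by at most one half. By (5), the measure $|D|^{2N}\sigma_{L,h}$ has $b_m\ge c$, with $c>0$ independent of $N$ and $h$.

Put $\varepsilon_0=1$ and $\varepsilon_k=e^{-2C_1N_k}$. Choose $N_k$, $L_k=L(N_k)$ and $h_k$ recursively as follows.

- Take $N_k$ so large that $\sum_{j<k}L_j\le\eta N_k$ and $e^{-C_1N_k}\le2^{-k}\varepsilon_{k-1}$.
- Take $h_k$ so small that $|B_x|\le\exp(-C_12^kL_k/\eta)$ on the arc around each $L_k$-th root of unity $x$.

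Define
$$\mu=\sum_{k\ge1}\varepsilon_k|D|^{2N_k}\sigma_{L_k,h_k}.$$
This measure is symmetric and absolutely continuous, with mass at most one. The terms after the $k$-th have total mass at most $\varepsilon_k$. The $k$-th term alone gives $b_{\lfloor\Gamma'N_k\rfloor}\ge c\,\varepsilon_k$.

Let $B$ have a zero of order $N_k$ at $w$ and, for each $j<k$, a further zero of order $\lceil\eta2^{-j}N_k/L_j\rceil$ at each $L_j$-th root of unity. Its degree is at most $(1+2\eta)N_k$. On the supports of the earlier terms, $|B|^2\le\varepsilon_k$. The $k$-th term contributes at most $\varepsilon_k$ to $\|B\|^2$, and so do all later terms together. Hence $\|B\|^2\le3\varepsilon_k$.

At $n=1/\varepsilon_k$, (3) and (6) now give
$$N(n)\le(1+2\eta)N_k+O(1),\qquad M(n)\ge\Gamma'N_k-O(1).$$
By (4), $\limsup\mathcal A_n/\mathcal B_n\ge\Gamma'/(1+2\eta)$. Since $\Gamma'<\Gamma$ and $\eta>0$ were arbitrary, the claim follows. ∎

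### Proof of Theorem 3

Let $f$ be the density, with respect to $\sigma$, of the absolutely continuous part of $\mu$. Let $F=\{f\ge f_0\}$, where $f_0>0$ is small enough that $\sigma(F)>0$.

**Statements 1, 2 and 3.** Theorem 2 shows that 1 and 2 are equivalent. The next step adapts a standard argument linking zeros and norms of orthogonal polynomials (compare Simon (2007), Theorem 2.5).

We have $\log a_m(z)=-\sum_{k\ge1}s_{m,k}z^k/k$, where $s_{m,k}$ is the $k$-th power sum of the zeros of $\Phi_m$. Since $|s_{m,k}|\le m$, it follows that $\|v_m\|_{L^2(\sigma)}=O(m)$. If $\kappa_m\to0$, then $s_{m,k}/m\to0$ for each $k$, and the norm is $o(m)$. Jensen's inequality on $F$ gives
$$0\ge\log d_m\ge\log(f_0\sigma(F))-\frac2{\sigma(F)}\int_Fv_m\,d\sigma .$$

Thus $d_m\ge e^{-Cm}$, so (2) reduces to $\kappa_m\to0$. If $\kappa_m\to0$, then $\sum_{j\le m}\phi_j^2\le-\log d_m=o(m)$, which gives statement 3. Conversely, statement 3 gives $\kappa_m\to0$ by (8).

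Clearly 2 implies 4. For the converse we need one more lemma. For $t\ge1$, let $\Pi_t=tK(I+tK)^{-1}$, and define a measure $\nu_t$ on the support of $\mu$ by
$$\int h\,d\nu_t=\operatorname{tr}(h\Pi_t),$$
where $h$ acts by multiplication. Its mass is $\mathcal B_t$. Write $G\nu(z)=\int G(z,x)\,d\nu(x)$, and note that on $\mathbb T$,
$$G(z,x)=\delta+\sum_{k\ge1}\frac{1-\rho^{2k}}k\operatorname{Re}\big((z\bar x)^k\big).$$

**Lemma 3.** *Suppose $\nu_t/\mathcal B_t\to\nu$ weakly along a sequence $t\to\infty$. Then $(\log t)/(2\mathcal B_t)$ has a finite limit along this sequence, and $G\nu$ equals that limit $\sigma$-almost everywhere on $\{f>0\}$.*

*Proof.* We use a determinantal point process (Macchi (1975)); for a related use in kernel interpolation, see Belhadji, Bardenet and Chainais (2020). Let $X$ be the random finite set which has, on configurations of $r$ points, the density
$$\frac1{r!\det(I+tK)}\det\left[\frac t{1-\rho^2x_i\bar x_j}\right]_{i,j\le r}$$
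with respect to $\mu^r$. Fredholm's expansion shows that this is a probability law, and that
$$\mathbb E\prod_{x\in X}(1+sh(x))=\frac{\det(I+(1+sh)tK)}{\det(I+tK)} .$$
Differentiating at $s=0$ shows that $X$ has intensity $\nu_t$.

By Cauchy's determinant formula, adding a point $z$ multiplies the determinant by
$$c(z,X)=\frac t{1-\rho^2}\prod_{x\in X}|B_x(z)|^2 .$$
Hence $\mathbb E\sum_{x\in X}h(x,X\setminus x)=\mathbb E\int h(z,X)c(z,X)\,d\mu(z)$ for $h\ge0$. Taking $h=1$, and then $h=1/c$ on $\{c>0\}$, gives
$$\mathbb E\int c(z,X)\,d\mu(z)=\mathcal B_t,\qquad\mathbb E\sum_{x\in X}c(x,X\setminus x)^{-1}\le1 .$$

The points of $X$ are almost surely distinct. The partial fraction expansion of $1/\prod_xB_x$ gives
$$c(z,X)^{-1/2}\le1+R\sum_{x\in X}\frac{c(x,X\setminus x)^{-1/2}}{|z-x|}.$$
Take square roots, which are subadditive, and integrate over $z$. Since $|z-x|^{-1/2}$ is integrable and $c^{-1/4}\le1+c^{-1}$, we obtain
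$$\mathbb E\int c(z,X)^{-1/4}d\sigma(z)\le C(1+\mathcal B_t).$$
Also $\mathbb E\int_Fc\,d\sigma\le\mathcal B_t/f_0$.

Now put
$$u_t(z)=\mathbb E\log c(z,X)=\log\frac t{1-\rho^2}-2G\nu_t(z).$$
Jensen's inequality gives $\int_Fe^{|u_t|/4}d\sigma\le C(1+\mathcal B_t)$. A second application gives $\int_F|u_t|\,d\sigma=O(\log\mathcal B_t)$.

The Fourier series of $G$ shows that $G\nu_t/\mathcal B_t\to G\nu$ in $L^2(\sigma)$. So the constants $(\log t)/(2\mathcal B_t)$ converge to $G\nu$ in $L^1(F,\sigma)$. Letting $f_0\to0$ proves the lemma. ∎

**Statement 4 implies statement 1.** Let the sieve $(V_m)$ serve $\rho_1\ne\rho_2$, and mark the objects belonging to the two priors by $i=1,2$. For each $m$ put
$$n_i=\lceil1/\lambda_m^{(i)}\rceil,\qquad t_i=n_i/m,\qquad\Pi_i=t_iK_i(I+t_iK_i)^{-1}.$$
By (3) and (4), the Bayes risk at $n_i$ is $m+O(1)$, and $\operatorname{tr}\Pi_i=m+O(\log m)$.

Fix $\eta>0$. Let $m'=\lceil(1+\eta)m\rceil$, and let $P$ be the projection on $V_{m'}$. We must have $n_i\operatorname{tr}((I-P)K_i)=O(m)$. Otherwise Lemma 1(b) would give risk at least $(1+\eta-o(1))m$ along a subsequence, contradicting efficiency. Since $\Pi_i\le t_iK_i$, it follows that $\operatorname{tr}((I-P)\Pi_i)=O(1)$. In trace norm,
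$$\|\Pi_i-P\Pi_iP\|_1\le2\sqrt{\operatorname{tr}((I-P)\Pi_i)\operatorname{tr}\Pi_i}=O(\sqrt m).$$
Since $0\le\Pi_i\le I$, we also have
$$\|P-P\Pi_iP\|_1=m'-\operatorname{tr}(P\Pi_i)=\eta m+O(\log m).$$

The operators $\Pi_i$ do not depend on $\eta$, so $\|\Pi_1-\Pi_2\|_1=o(m)$. Hence every subsequence has a further subsequence along which both measures $\nu^{(i)}_{t_i}/m$ converge to the same probability measure $\nu$. By Lemma 3, the function
$$G_1\nu(z)-G_2\nu(z)=\delta_1-\delta_2-\sum_{k\ge1}\frac{\rho_1^{2k}-\rho_2^{2k}}k\operatorname{Re}\big(\hat\nu(k)z^k\big)$$
is constant almost everywhere on $F$.

The right side is real analytic on $\mathbb T$, and $\sigma(F)>0$, so it is constant everywhere. Thus $\hat\nu(k)=0$ for all $k\ge1$, which means $\nu=\sigma$ and $G_1\nu=\delta_1$.

Lemma 3 now gives $\log t_1\sim2\delta_1m$ along the whole sequence. Therefore $\log(1/\lambda_m^{(1)})\sim2\delta_1m$, and $N_1(n)\sim(\log n)/(2\delta_1)$. Since $N_1(n)\le M_1(n)\le(\log n)/(2\delta_1)+O(1)$, statement 1 follows from (4). ∎

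### Proof of the Corollary

We use two classical facts.

First, under the assumptions of the Corollary, $\mu$ is regular in the sense of Stahl and Totik (1992, Theorem 4.1.1). By Simon (2007, Theorem 1.10), the polynomials $e_m=\Phi_m/\sqrt{d_m}$ then satisfy
$$d_m^{1/2m}\to\operatorname{cap}E<1,\qquad\sup_E|e_m|\le e^{o(m)},\qquad\frac1m\log|e_m|\to g_E\ \text{ on }|z|=R. \tag{14}$$
The last convergence is uniform, by equicontinuity. Since (5) says that $b_m\asymp\int|e_m(R\zeta)|^{-2}d\sigma$, we get $b_m=e^{-2\gamma m+o(m)}$. This gives the formula for $\mathcal A_n$.

Second, the measure $\nu_E$ attaining $\alpha$ satisfies $G\nu_E=\alpha$ on $E$ (Saff and Totik (1997), Section II.5). It is the balayage on $E$ of a measure on $|z|=R$, so it is absolutely continuous on these arcs. For any limit point $\nu$ in Lemma 3,
$$\lim\frac{\log t}{2\mathcal B_t}=\int G\nu\,d\nu_E=\int G\nu_E\,d\nu=\alpha .$$
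This gives the formula for $\mathcal B_n$.

We have $\alpha\ge\gamma$ because $\mathcal A_n\ge\mathcal B_n$. Equality would imply $\log d_m=o(m)$ by the proof of Theorem 3, contrary to (14).

For the single band,
$$g_E(e^u)=\tfrac12\operatorname{Re}u+\big|\operatorname{Re}\operatorname{arsinh}\big(s^{-1}\sinh(u/2)\big)\big| .$$
On $\operatorname{Re}u=\delta$, the argument of $\operatorname{arsinh}$ traces an ellipse which encloses the level ellipse of $|\operatorname{Re}\operatorname{arsinh}|$ through its real points. So the minimum is at $u=\delta$, and $\gamma/\delta\to(1+s)/(2s)$ as $\delta\to0$.

On the other hand, as $\delta\downarrow0$ the lower semicontinuous functionals
$$\frac1\delta\iint G\,d\nu\,d\nu=1+\sum_{k\ge1}\frac{1-e^{-2\delta k}}{\delta k}|\hat\nu(k)|^2$$
increase to $\sum_{k\in\mathbb Z}|\hat\nu(k)|^2$. By compactness, their minima over probability measures on $E$ converge to the minimum of the limit, which is $1/\sigma(E)=\pi/\omega_0$. Dividing the two limits proves the last assertion. ∎
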